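# Regret lower bounds for Dirichlet process estimates of binomial probabilities, and the gain from Bernstein polynomial priors

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Bernstein–Dirichlet process; binomial mixture; Dirichlet process; empirical Bayes; regret.

*MSC 2020:* Primary 62C12; secondary 62G20.

*Abstract:* We study the average squared error of nonparametric Bayes estimates of $n$ binomial probabilities, each observed through $N$ trials. The probabilities are drawn from a Lipschitz density bounded away from zero, and the base density and precision of the prior are bounded away from zero and infinity. For every such density and all large $N$, we prove that the Dirichlet process estimator has larger risk than the raw proportions whenever $2\le n\le c(N\log N)^{3/2}$. The risk ratio can reach order $\log N$. The main step is a regret lower bound of order $(\log N)^{3/2}/(n\sqrt N)$ for $N^{1/2+\gamma}\le n\le N^A$, with $\gamma,A>0$ fixed, which is sharp to within one logarithm. The bound also holds for nonparametric maximum likelihood, where its order is exact once $n\ge N^{1+\gamma}$. If the density is twice continuously differentiable, the Bernstein–Dirichlet estimator with a geometric prior on its order beats the raw proportions for all large $n$ and $N$. Its advantage over the Dirichlet estimator is not universal: we give an example, under the conditions of Zhang and Liu's $L_2$ consistency theorem, in which its regret is larger by a power of $n$.

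## 1. INTRODUCTION

Consider counts generated by the hierarchy
$$y_i\mid\theta_i\sim \mathrm{Binom}(N,\theta_i),\qquad \theta_i\overset{i.i.d.}{\sim}F,\qquad i=1,\dots,n. \tag{1}$$
An estimate of $(\theta_1,\dots,\theta_n)$ is judged by its average squared error, $\mathrm{ASE}=n^{-1}\sum_i(\hat\theta_i-\theta_i)^2$. The purpose of learning $F$ is to improve on the raw proportions $\hat\theta^0_i=y_i/N$. Berry & Christensen (1979) and Liu (1996) gave $F$ the Dirichlet process (DP) prior $\mathcal D(MF_0)$ of Ferguson (1973). Zhang & Liu (2012) used instead the following smooth prior, due to Petrone (1999).

**Definition 1.** *Let $G\sim\mathcal D(MF_0)$ and, independently, $k\sim\eta$. The Bernstein–Dirichlet process (BDP) is the law of the mixture $F=\sum_{j=1}^k\{G(j/k)-G((j-1)/k)\}\,\mathrm{Beta}(j,k-j+1)$.*

The posterior means of the $\theta_i$ under the two priors are called the Dirichlet estimator $\hat\theta^D$ and the Bernstein estimator $\hat\theta^B$. Zhang and Liu proved posterior consistency for the BDP, and found in examples that $\hat\theta^B$ tends to have the smaller ASE. We ask how large this advantage can be and how far it extends. The answer requires a lower bound on the risk of $\hat\theta^D$ at a fixed smooth mixing density.

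The closest earlier results are upper bounds or minimax bounds. Datta (1991) established asymptotic optimality of Bayes compound rules. For normal means, near-optimal regret was obtained by Jiang & Zhang (2009) and Chen & Wu (2026) for the nonparametric maximum likelihood estimator (NPMLE), and by Ignatiadis & Kankanala (2026) for DP-based priors. The last authors also showed that the Bayes rule is admissible and the NPMLE rule is not. Polyanskiy & Wu (2021) proved minimax regret lower bounds for normal and Poisson data. For binomial data, Chen & Lei (2026) analyzed linear shrinkage rules, and Lee & Kennedy (2026) studied minimax estimation of a smooth mixing density.

A minimax bound applies to all estimators, so it cannot separate two of them. The bounds below concern particular estimators and hold at every density in our class, including the density of $F_0$ itself. We know of no earlier result showing that the DP or NPMLE rule needs more than $N^{3/2}$ units before it improves on no shrinkage at all.

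Section 2 defines the estimators and their regret. Section 3 gives the lower bounds and examines their sharpness. Section 4 treats the Bernstein estimator, and Section 5 discusses limitations. Proofs are collected in the Appendix.

## 2. POSTERIOR ESTIMATORS AND THEIR REGRET

Let $\beta_y$ be the $\mathrm{Beta}(y+1,N-y+1)$ density. For a measure $F$ on $[0,1]$ put
$$\rho_F(y)=\int\beta_y\,dF,\qquad P_F(y)=\frac{\rho_F(y)}{N+1},\qquad E_F(q\mid y)=\frac{\int q\beta_y\,dF}{\rho_F(y)},\qquad t_F(y)=E_F(\theta\mid y).$$
Under (1), $P_F$ is the distribution of a count and $t_F$ is the Bayes rule. We assume that the $\theta_i$ are in fact drawn from a fixed density $p_0$, and write $\rho_0,P_0,E_0,t_0$ for the corresponding quantities. Two conditions are used throughout.

- **(C1)** $p_0$ is Lipschitz and bounded away from zero on $[0,1]$.
- **(C2)** $F_0$ has a density bounded away from zero and infinity on $[0,1]$. The precision $M$ is fixed, or has a fixed prior on a compact subset of $(0,\infty)$.

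Condition (C2) covers the base measure and the hyperprior on $M$ used by Zhang & Liu (2012). Let $\mathbf y=(y_1,\dots,y_n)$, and let $\bar F_{-i}$ be the posterior mean of $F$ given all counts but the $i$th. Under either prior, Bayes' formula gives (Datta, 1991)
$$\hat\theta_i=E\{t_F(y_i)\mid\mathbf y\}=t_{\bar F_{-i}}(y_i). \tag{2}$$
We also consider $\hat\theta_i^{NP}=t_{\hat F}(y_i)$, where $\hat F$ is any measurable maximizer of $\prod_iP_F(y_i)$ over distributions on $[0,1]$.

The risk $R(\hat\theta)$ is the expected ASE, taken over both the $\theta_i$ and the counts. It is minimized by the oracle rule $t_0$, and the regret is
$$r(\hat\theta)=R(\hat\theta)-R(t_0)=\frac1n\sum_{i=1}^nE\{\hat\theta_i-t_0(y_i)\}^2. \tag{3}$$
Put $v_0=\{\theta(1-\theta)p_0\}'/p_0$, which is bounded under (C1). Since $(N\theta-y)\beta_y=-\theta(1-\theta)\beta_y'$, integration by parts gives
$$N\{t_0(y)-y/N\}=E_0(v_0\mid y). \tag{4}$$
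Martingale convergence along the sequence of Bernoulli trials then yields
$$N^2r(\hat\theta^0)\to J=\int v_0^2p_0\in(0,\infty)\qquad\text{as }N\to\infty. \tag{5}$$
Thus an estimator must bring its regret below about $J/N^2$ to beat the raw proportions.

In what follows, $c$ and $C$ are positive constants that may change from line to line. They may depend on $p_0$, the prior and any fixed exponents, but not on $n$ or $N$.

## 3. LOWER BOUNDS FOR THE DIRICHLET ESTIMATOR

A count locates its $\theta_i$ to within about $N^{-1/2}$, so each unit has about $n/\sqrt N$ neighbours. Our main result concerns the case of many neighbours.

**Theorem 1.** *Suppose (i) (C1) and (C2) hold, and (ii) $N^{1/2+\gamma}\le n\le N^A$ for fixed $\gamma,A>0$. Then, for all large $N$,*
$$\min\{r(\hat\theta^D),\,r(\hat\theta^{NP})\}\ge c\,\frac{(\log N)^{3/2}}{n\sqrt N}.$$

The cause is self-consistency. The NPMLE equals the average of the $n$ individual posteriors that it induces. Under the DP the same is true in posterior mean, up to an error $O(1/n)$. We show that this forces the fitted distribution to follow the sampling noise down to the scale $(N\log N)^{-1/2}$, however smooth $p_0$ is. The Bayes rule in effect differentiates the fitted distribution, and so amplifies that noise.

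Smaller samples need different arguments.

**Theorem 2.** *Suppose (C1) and (C2) hold. Then, for all large $N$:*

*(a) $r(\hat\theta^D)\ge c\,n\{(\log N)/N\}^{3/2}$ if $2\le n\le (N/\log N)^{1/2}$;*

*(b) $r(\hat\theta^D)\ge c\,N^{-28/15}$ if $(N/\log N)^{1/2}\le n\le N^{3/5}$;*

*(c) $R(\hat\theta^D)/R(\hat\theta^0)\asymp\log N$ if $n=\lfloor (N/\log N)^{1/2}\rfloor$.*

Parts (a) and (c) arise because the DP pools isolated pairs of units that lie a multiple of $\sqrt{\log N}$ standard errors apart. Part (b) only bridges the gap to Theorem 1, and its exponent is not meant to be sharp. The next result shows that Theorem 1 leaves little room for improvement.

**Theorem 3.** *Suppose (C1) and (C2) hold, and fix $\gamma,A>0$. Then, for all large $N$:*

*(a) $r(\hat\theta^D)\le C(\log N)^{5/2}/(n\sqrt N)$ if $N^{1/2+\gamma}\le n\le N^A$;*

*(b) the sum of $r(\hat\theta^D)$ over all sample sizes $n\le N^A$ is at most $C(\log N)^{5/2}/\sqrt N$;*

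*(c) $r(\hat\theta^{NP})\le C(\log N)^{3/2}/(n\sqrt N)$ if $N^{1+\gamma}\le n\le N^A$.*

When $A>1/2+\gamma$, the bound in Theorem 1 sums to the order given in (b). Its logarithmic exponent therefore cannot be raised over the whole range. Combining the three theorems with (5) locates the point at which shrinkage begins to help.

**Corollary 1.** *Suppose (C1) and (C2) hold, and fix $\gamma>0$ and $A>3/2$. Then, for all large $N$:*

*(a) $R(\hat\theta^D)>R(\hat\theta^0)$ for $2\le n\le c(N\log N)^{3/2}$, and the inequality is reversed for $CN^{3/2}(\log N)^{5/2}\le n\le N^A$;*

*(b) $R(\hat\theta^{NP})>R(\hat\theta^0)$ for $N^{1/2+\gamma}\le n\le c(N\log N)^{3/2}$, and the inequality is reversed for $C(N\log N)^{3/2}\le n\le N^A$.*

## 4. COMPARISON WITH THE BERNSTEIN ESTIMATOR

The BDP is not subject to this threshold.

**Theorem 4.** *Suppose (i) (C1) and (C2) hold; (ii) $p_0$ is twice continuously differentiable on $[0,1]$; and (iii) $\eta(k)\asymp\exp(-b_0k^\varsigma)$ for some $b_0>0$ and $\varsigma\ge1$. Then there is an $n_0$ such that, for all $n,N\ge n_0$,*
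$$N^2r(\hat\theta^B)\le C\{n^{-1/(\varsigma+2)}(\log n)^{11}+N^{-2}\}.$$

No relation between $n$ and $N$ is required. Under these conditions,
$$R(\hat\theta^B)<R(\hat\theta^0)<R(\hat\theta^D)$$
whenever $n$ and $N$ are large and $n\le c(N\log N)^{3/2}$.

By (3), no estimator can improve on $\hat\theta^D$ by more than $r(\hat\theta^D)$. For geometric $\eta$, the results above give $r(\hat\theta^B)/r(\hat\theta^D)\to0$ as $n\to\infty$ with $n\le N^{9/4-\gamma}$. In that range the Bernstein estimator achieves asymptotically all of the possible improvement.

The comparison cannot be extended to every setting in which the BDP posterior is consistent. Conditions (ii) and (iii) below are those of Theorem 2 of Zhang & Liu (2012), and the density satisfies the assumptions of that theorem.

**Theorem 5.** *Suppose (i) (C2) holds and $p_0(\theta)=\frac79(1+\theta^{5/2})$; (ii) $N\asymp n^u$ with $0<u<1/8$; and (iii) $\eta(k)\asymp\exp(-k^\varsigma)$ with $\varsigma>(1-u)/u$. Then, for all large $n$,*
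$$N^2r(\hat\theta^B)\ge n^{-7/9}\qquad\text{and}\qquad N^2r(\hat\theta^D)\le n^{-13/16}.$$
*In particular, $r(\hat\theta^B)/r(\hat\theta^D)\ge n^{5/144}$.*

Here the light tail of $\eta$ prevents the posterior from fitting features of $p_0$ that the data resolve.

## 5. DISCUSSION

Of the four densities in Table 1 of Zhang & Liu (2012), only the truncated exponential satisfies (C1). The ASEs reported for it are $7.20$, $7.29$ and $7.56$, in units of $10^{-4}$, for $\hat\theta^B$, $\hat\theta^0$ and $\hat\theta^D$. This is the ordering obtained in Section 4. The agreement is only suggestive, since those figures come from one data set and a truncated $\eta$, while our results are asymptotic.

A factor $\log N$ remains between the two sides of Corollary 1(a). We have not treated unequal numbers of trials, densities with zeros, or a precision $M$ that grows with the data. Nor do we claim that the rate in Theorem 4 is optimal.

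The proof of Theorem 1 uses only the three properties listed in Lemma 3 below. It therefore applies to any other method of fitting $F$ that has them.

## APPENDIX

### Notation and basic identities

The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ refer to the uniform probability on $\{0,\dots,N\}$. Let $P_n$ be the empirical distribution of the counts, and write $P\psi=\sum_yP(y)\psi(y)$. Put
$$h(F)=\|\sqrt{\rho_F}-\sqrt{\rho_0}\|,\qquad d_F=t_F-t_0,\qquad w=\{(\log N)/N\}^{1/2}.$$
By (C1), $c\le\rho_0\le C$. A quantity is *negligible* if it is $O(N^{-B})$ for every $B$.

For $F$ of mass at most one, Hoeffding's inequality gives
$$\Pr\nolimits_F(|\theta-y/N|\ge v\mid y)\le (N+1)e^{-2Nv^2}/\rho_F(y). \tag{6}$$
Comparing adjacent binomial probabilities gives, for $y<N$,
$$(N-y)t_F(y)P_F(y)=(y+1)\{1-t_F(y+1)\}P_F(y+1). \tag{7}$$
The next lemma is a form of Stein's identity for the binomial distribution (see Chen & Lei, 2026).

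**Lemma 1.** *Let $P_0\psi=0$. Set $g(0)=g(N+1)=0$,*
$$g(y)=\frac{\sum_{y'<y}P_0(y')\psi(y')}{y\{1-t_0(y)\}P_0(y)}\quad(1\le y\le N),\qquad a(y)=(N-y)g(y+1)+yg(y).$$
*Then $P_F(ad_F+\psi)=0$ for every $F$, and $\|a\|_\infty\le CN\|\psi\|_\infty$.*

*Proof.* By (7), $P_F(y)\{a(y)t_F(y)-yg(y)\}$ is the forward difference of $y\{1-t_F(y)\}P_F(y)g(y)$, so it sums to zero. For the true distribution this difference is $P_0(y)\psi(y)$, so $\psi=at_0-yg$. The identity follows.

The numerator of $g(y)$ is at most $C\|\psi\|_\infty\min(y,N+1-y)/N$ in absolute value. The denominator is at least $cy(N+1-y)/N^2$. Hence $\|g\|_\infty\le C\|\psi\|_\infty$. ■

Let $Q_l$ be the orthonormal Legendre polynomials on $[0,1]$, so that $|Q_l|\le\sqrt{2l+1}$, and put $c_l(F)=\int Q_l\,dF$. Let $H_0,\dots,H_N$ be the orthonormal polynomials for $\langle\cdot,\cdot\rangle$. We use the singular value decomposition of the beta-binomial pair (Diaconis, Khare, & Saloff-Coste, 2008):
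$$\beta_y=\sum_{l=0}^N\lambda_lH_l(y)Q_l,\qquad \lambda_l^2=\prod_{j=1}^l\frac{N+1-j}{N+1+j}\le e^{-l^2/(N+1)}. \tag{8}$$
Set $\lambda_{-1}=1$ and $\lambda_l=0$ for $l>N$. For $l\le\sqrt N$ we have $\lambda_l\ge c$, and hence $\|H_l\|_\infty\le C\sqrt{l+1}$. Since also $\sum_{l\le N}H_l(y)^2=N+1$,
$$\sum_{l\le L}H_l(y)^2\le CL^2\qquad(L\ge1). \tag{9}$$

For a signed measure $\mu$, define $D\mu(y)=\int(N\theta-y)\beta_y\,d\mu=-\int\theta(1-\theta)\beta_y'\,d\mu$. By the Legendre recurrence, $\theta(1-\theta)Q_l'$ is a combination of $Q_{l-1}$ and $Q_{l+1}$ with coefficients $O(l)$. Thus (8) gives $\|D\mu\|^2\le C\sum_l(l+1)^2\lambda_{l-1}^2c_l(\mu)^2$. As $\lambda_{l-1}^2\le3\lambda_l^2$ for $l\le N/2$,
$$\|D\mu\|^2\le CL^2\|\rho_\mu\|^2+C\sum_{l>L}l^2\lambda_{l-1}^2c_l(\mu)^2\qquad(1\le L\le N/2). \tag{10}$$
By (4), $N\rho_Fd_F=D(F-p_0)-E_0(v_0\mid\cdot)(\rho_F-\rho_0)$. Wherever $\rho_F\ge\rho_0/2$, it follows that
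$$N|d_F|\le C\{|D(F-p_0)|+|\rho_F-\rho_0|\}. \tag{11}$$

### Concentration and self-consistency

Lemma 2 adapts the method of Ghosal, Ghosh, & van der Vaart (2000). The moment matching in Lemma 3 follows Ghosal & van der Vaart (2001). Write $\Lambda(F)=\prod_i\rho_F(y_i)/\rho_0(y_i)$.

**Lemma 2.** *There are constants $\epsilon_0,C_1,C_2>0$, depending only on $p_0$, such that for $n^{-1/2}\le\epsilon\le\epsilon_0$ each conclusion below holds with probability at least $1-e^{-n\epsilon^2}$.*

*(a) If a prior $\Pi$ satisfies $\Pi(\|\rho_F-\rho_0\|_\infty\le\epsilon)\ge e^{-n\epsilon^2}$, then $\int\Lambda\,d\Pi\ge e^{-C_1n\epsilon^2}$.*

*(b) If $\{\rho_F:F\in\mathcal F\}$ is covered by $e^{n\epsilon^2}$ sup-norm balls of radius $1/n$, then $\Lambda(F)\le e^{-(C_1+1)n\epsilon^2}$ for all $F\in\mathcal F$ with $h(F)>C_2\epsilon$.*

*Proof.* (a) Let $\Pi'$ be $\Pi$ conditioned on the stated set. By Jensen's inequality,
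$$\log\int\Lambda\,d\Pi\ge-n\epsilon^2+\sum_i\int\log(\rho_F/\rho_0)(y_i)\,d\Pi'.$$
The summands are independent, bounded by $C\epsilon$, and have mean at least $-C\epsilon^2$. Apply Hoeffding's inequality.

(b) Suppose a ball contains $\rho_{F'}$ with $h(F')>C_2\epsilon$. Its members are at most $U=\rho_{F'}+2/n$. For large $C_2$ we have $\|\sqrt U-\sqrt{\rho_0}\|\ge C_2\epsilon/2$. The supremum of $\sqrt\Lambda$ over the ball therefore has mean at most
$$\langle\sqrt U,\sqrt{\rho_0}\rangle^n\le\exp(1-C_2^2n\epsilon^2/8).$$
Markov's inequality and a union bound finish the proof. ■

We also need a bound for a Dirichlet vector $X$ with $T$ parameters that sum to $M$ and are each at least $\alpha\in(0,1]$. For any probability vector $x$ and $0<v<1$,
$$\Pr(\|X-x\|_1\le2v)\ge\exp[-CT\log\{2T/(\alpha v)\}]. \tag{12}$$
Indeed, the event contains the simplex $\{X_j\ge(1-v)x_j+v/(2T)\text{ for all }j\}$. This has volume $(v/2)^{T-1}/(T-1)!$, and on it the density is at least $c(c\alpha)^T\{v/(2T)\}^M$.

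**Lemma 3.** *Given $\mathbf y$, let $F$ be drawn from the DP posterior, or let $F=\hat F$. Then, for bounded measurable $q$,*
$$\big|E\{(P_n-P_F)E_F(q\mid\cdot)\mid\mathbf y\}\big|\le C\|q\|_\infty/n, \tag{13}$$
$$E\{1/\rho_F(y_i)\mid\mathbf y\}\le Cn. \tag{14}$$
*If $N^{1/2+\gamma}\le n\le N^A$ and $N$ is large, then also*
$$Eh^2(F)\le C\sqrt N(\log N)^{3/2}/n. \tag{15}$$

*Proof.* Under the DP, the expectation in (13) is the posterior mean of $n^{-1}\sum_iq(\theta_i)-\int q\,dF$. Given $M$ and the $\theta_i$, the mean of $F$ is $(MF_0+\sum_i\delta_{\theta_i})/(M+n)$. This proves (13), and also shows that $\bar F_{-i}\ge cF_0/n$. By Bayes' formula the left side of (14) is $1/\rho_{\bar F_{-i}}(y_i)\le Cn$.

The NPMLE satisfies $n^{-1}\sum_i\beta_{y_i}(\theta)/\rho_{\hat F}(y_i)\le1$ for all $\theta$, with equality $\hat F$-almost everywhere (Laird, 1978; Lindsay, 1983). Integrating against $q\,d\hat F$ gives (13) with right side zero. Integrating against $d\theta$ gives (14).

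For (15), take $L=\lceil C\sqrt{N\log N}\rceil$ with $C$ large. By (8), the terms $l>L$ contribute $o(N^{-A})$ to $\rho_F=\sum_l\lambda_lc_l(F)H_l$, uniformly in $F$ and $y$. Discretizing the other coefficients covers all the $\rho_F$ by $e^{CL\log N}$ balls of radius $1/n$.

By Carathéodory's theorem, some distribution $F^*$ with at most $L+1$ atoms has the same first $L$ moments as $p_0$. Divide $[0,1]$ into $\lceil N^{A+4}\rceil$ equal intervals. Keep those containing an atom, and merge the rest into one cell. We have $\beta_y\le N+1$ and $|\beta_y'|\le N(N+1)$. Hence $\|\rho_F-\rho_0\|_\infty\le N^{-A}$ if the cell probabilities of $F$ and $F^*$ are within $N^{-A-3}$ in $\ell_1$. By (12),
$$\Pi(\|\rho_F-\rho_0\|_\infty\le N^{-A})\ge\exp\{-C\sqrt N(\log N)^{3/2}\}. \tag{16}$$
Apply Lemma 2 with $n\epsilon^2=C\sqrt N(\log N)^{3/2}$, noting that $\Lambda(\hat F)\ge1$. In both cases $\Pr\{h(F)>C_2\epsilon\}\le3e^{-n\epsilon^2}$, which gives (15). ■

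### Proof of Theorem 1

Score equations are a classical tool for studying linear functionals of the NPMLE (van de Geer, 2000). We apply (13) to localized test functions of growing frequency.

We may assume $\gamma\le1$. For a fixed $\delta\in(0,\gamma/100)$, to be chosen at the end, put
$$m=n/\sqrt N\ge N^\gamma,\qquad W=N^\delta,\qquad\tau=\sqrt{\delta\log N},\qquad\zeta=N^{-\gamma/16}.$$
Write $X\preceq Y$, or $X=O^*(Y)$, if $|X|\le CW^{C'}Y$ with an absolute exponent $C'$ that does not depend on $\delta$. Note that $e^{\tau^2}=W$.

Let $F$ be as in Lemma 3, and let $x$ be uniform on $[1/3,2/3]$, independently of everything else. Expectations include $x$, $\mathbf y$ and $F$.

*Step 1: local coordinates.* Put
$$p=p_0(x),\qquad\sigma^2=x(1-x)/N,\qquad z=(\theta-x)/\sigma,\qquad s_y=(y/N-x)/\sigma.$$
Let $\phi$ be the standard normal density. Uniformly in $|s_y|\le3W$ and $\theta\in[0,1]$,
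$$\sigma\beta_y(\theta)=\phi(s_y-z)\{1+O(W^3N^{-1/2})\}+\text{a negligible term}. \tag{17}$$
For $|z-s_y|\le W$ this follows from Stirling's formula and a Taylor expansion. Otherwise both kernels are negligible. For the same $y$, $\rho_0(y)=p+O(WN^{-1/2})$.

Define the local Hellinger distance by
$$h_x^2=N^{-1/2}\sum_{|s_y|\le3W}\{\sqrt{\rho_F(y)}-\sqrt{\rho_0(y)}\}^2.$$
A given $y$ enters this sum with probability $O(WN^{-1/2})$ over $x$. Thus (15) and Markov's inequality give
$$Eh_x^2\preceq1/m,\qquad\Pr(h_x>\zeta^2)\preceq m^{-3/4}. \tag{18}$$

*Step 2: the test function.* Fix a nonzero, smooth, real, even function $\hat\kappa$ supported in $[-1,1]$, and put
$$\kappa(s)=\int\hat\kappa(t)e^{its}dt,\qquad\Phi_*(z)=\int\hat\kappa(t)e^{i\tau tz+\tau^2t^2/2}dt.$$
Then $(\Phi_**\phi)(s)=\kappa(\tau s)$. Integration by parts gives $|\Phi_*^{(j)}(z)|\le C_{j,B}W(1+|z|)^{-B}$ for all $j$ and $B$.

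Let $\Phi(z)=\Phi_*(z)\chi(z/W)$, where $\chi$ is smooth, is supported in $[-1,1]$, and equals one on $[-1/2,1/2]$. Then $\Phi-\Phi_*$ and its derivative are uniformly negligible. Set
$$q(\theta)=p\,\Phi'(z)/p_0(\theta)=\Phi_*'(z)+O^*(N^{-1/2}),\qquad\psi=E_0(q\mid\cdot).$$
Since $P_0\psi=\int qp_0=0$, Lemma 1 supplies functions $g$ and $a$.

The $\theta$-derivative of $\Pr\{\mathrm{Binom}(N,\theta)<y\}$ is $-y\beta_y(\theta)/\{(N+1)\theta\}$. Integrating by parts in the numerator of $g$ therefore gives
$$g(y)=\frac{p\sigma\int\Phi(z)\theta^{-1}\beta_y(\theta)\,d\theta}{\{1-t_0(y)\}\rho_0(y)}.$$
Let $\mathcal Y=\{y:|s_y|\le2W\}$. Outside $\mathcal Y$, both $a$ and $\psi$ are negligible. On $\mathcal Y$, (17) yields
$$\sigma a(y)=\kappa(\tau s_y)+O^*(N^{-1/2}),\qquad\psi(y)=\tau\kappa'(\tau s_y)+O^*(N^{-1/2}). \tag{19}$$

It follows that $P_0\psi^2\asymp\tau/\sqrt N$ and $\|\psi\|_\infty^2\le C\tau^2=o(nP_0\psi^2)$. Given $x$, the fourth moment of $P_n\psi$ is thus at most a constant times its squared variance. Hölder's inequality gives the first bound below, and (19) with $|\kappa(s)|\le C/(1+s^2)$ gives the second:
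$$E|P_n\psi|\ge c\sqrt{\frac{\tau}{Nm}},\qquad\max_y\int_{1/3}^{2/3}|a(y)|\,dx\le\frac C\tau. \tag{20}$$

Put $\Delta=ad_F+\psi-E_F(q\mid\cdot)$. Lemma 1 gives the exact identity
$$P_n(ad_F)+P_n\psi=(P_n-P_F)E_F(q\mid\cdot)+(P_n-P_F)\Delta. \tag{21}$$
Values of $y$ with $\rho_F(y)=0$ have no weight under $P_n$ or $P_F$ and are ignored. The first term on the right is controlled by (13). The next two steps bound the second.

*Step 3: the remainder when $h_x\le\zeta^2$.* Let $\mu$ be the image of $F/\sigma$ under $\theta\mapsto z$. Define the entire functions
$$U(s)=\int\phi(s-z)\,d\mu(z),\qquad V=U-p.$$
We first claim that $|V(s)|\le\zeta$ for real $|s|\le3W-1$.

Splitting the integral at $|z-s|=W$ shows that $|U'|\le W(U+1/N)$ on the real line. If the claim failed at some $s$, then $|V|\ge\zeta/2$ on an interval of length $c\zeta/W$ around $s$. That interval contains at least $c\zeta\sqrt N/W$ points $s_y$, and at each of them $|\rho_F(y)-\rho_0(y)|\ge\zeta/4$ by (17). Hence $h_x^2\ge c\zeta^3/W>\zeta^4$, a contradiction.

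Now fix a real $s$ with $|s|\le2W+1$, and consider $V(\xi)e^{-(\xi-s)^2}$ for complex $\xi$. On the real line its modulus is at most $\zeta$, by the claim and the bound $U\le1/\sigma$. Because $|U(\xi)|\le e^{(\operatorname{Im}\xi)^2/2}U(\operatorname{Re}\xi)$, its modulus is at most $Ce^{6(\tau+1)^2}\preceq1$ for $|\operatorname{Im}\xi|\le2(\tau+1)$. Hadamard's three-lines theorem gives $V(s+i\omega)=O^*(\zeta^{1/2})$ for $|\omega|\le\tau+1$. By Cauchy's estimates,
$$|V(\xi)|+|V'(\xi)|+|V''(\xi)|\preceq\zeta^{1/2}\qquad(|\operatorname{Re}\xi|\le2W,\ |\operatorname{Im}\xi|\le\tau). \tag{22}$$

On $\mathcal Y$, (4) and (17) give
$$\frac{d_F(y)}\sigma=\frac{U'(s_y)}{U(s_y)}+O^*(N^{-1/2}),\qquad E_F(q\mid y)=\frac{\int\Phi_*'(z)\phi(s_y-z)\,d\mu(z)}{U(s_y)}+O^*(N^{-1/2}).$$
Use (19) and the identity $e^{i\omega z+\omega^2/2}\phi(s-z)=e^{i\omega s}\phi(s+i\omega-z)$. We obtain $\Delta(y)=\tilde\Delta(s_y)+O^*(N^{-1/2})$ on $\mathcal Y$, where
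$$\tilde\Delta(s)=\frac{\kappa(\tau s)V'(s)+\tau\kappa'(\tau s)V(s)-i\tau\int t\hat\kappa(t)e^{i\tau ts}V(s+i\tau t)\,dt}{p+V(s)}.$$
By (22), $|\tilde\Delta|+|\tilde\Delta'|\preceq\zeta^{1/2}$ on $[-2W,2W]$.

*Step 4: the expected remainder.* For any $F$, (6) with $v=\sigma W$ and (19) show that $|\Delta(y)|$ is at most $O^*(1)1_{\mathcal Y}(y)$ plus a negligible multiple of $1+1/\rho_F(y)$. The latter part contributes a negligible expectation, by (14) and $P_F(1/\rho_F)\le1$. We omit it below.

Let $Z=\sqrt N\max_I|(P_n-P_0)(I)|$, where $I$ ranges over the initial segments of $\mathcal Y$. The ratios $(P_n-P_0)(I)/\{1-P_0(I)\}$ form a martingale. Doob's inequality gives $EZ^2\le CW\sqrt N/n\preceq1/m$. By the Cauchy–Schwarz inequality, we also have
$$\sqrt N\sum_{\mathcal Y}|P_F-P_0|\preceq h_x+h_x^2.$$

When $h_x>\zeta^2$, these bounds give $\sqrt N|(P_n-P_F)\Delta|\preceq1+Z+h_x^2$. By (18), the expectation over this event is $O^*(m^{-3/4})$.

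When $h_x\le\zeta^2$, write $P_n-P_F=(P_n-P_0)+(P_0-P_F)$. Step 3 and summation by parts give
$$\sqrt N|(P_n-P_F)\Delta|\preceq\zeta^{1/2}(Z+h_x)+\sum_{\mathcal Y}|P_n-P_0|.$$
The last sum has $O(W\sqrt N)$ terms, each of mean at most $C(nN)^{-1/2}$. Its mean is therefore $O^*(N^{-1/4}m^{-1/2})$. Altogether,
$$E|(P_n-P_F)\Delta|\preceq N^{-\gamma/32}(Nm)^{-1/2}. \tag{23}$$

*Step 5: conclusion.* The bound in (13) is $O^*(1/n)$, and $1/n=m^{-1/2}(Nm)^{-1/2}$. Choose $\delta$ so small that this bound and (23) are both $o\{(Nm)^{-1/2}\}$. Take the conditional expectation of (21) given $x$ and $\mathbf y$. With $\hat\theta_i=E\{t_F(y_i)\mid\mathbf y\}$, the two bounds in (20) give
$$c\sqrt{\frac\tau{Nm}}\le E\Big|\frac1n\sum_ia(y_i)\{\hat\theta_i-t_0(y_i)\}\Big|\le\frac C\tau\,\frac1n\sum_iE|\hat\theta_i-t_0(y_i)|\le\frac C\tau\sqrt{r(\hat\theta)}.$$
Hence $r(\hat\theta)\ge c\tau^3/(Nm)$, which is the assertion. ■

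### Proof of Theorem 2

By (6) and (14), the posterior probability that $|\theta_j-y_j/N|>Cw$ for some $j$ is at most $N^{-10}$, for a suitable $C$ and every data set. We call this property localization.

(a) For $j\ge2$, let $\mathcal E_j$ be the event that
$$y_1/N\in[1/3,2/3],\qquad c_1w\le(y_j-y_1)/N\le2c_1w,\qquad|y_i-y_1|/N>C_3w\ \text{ for all }i\ne1,j.$$
Here $c_1$ is small and $C_3$ is large. These events are disjoint. Each has probability at least $cw(1-Cw)^n\ge c'w$, because $nw\le1$.

On $\mathcal E_j$, localization shows that a tie of $\theta_1$ or $\theta_j$ with a third parameter has posterior probability at most $N^{-10}$. Given $M$ and the absence of such a tie, the DP partition probabilities give the posterior odds of $\theta_1=\theta_j$ as
$$\frac{\int\beta_{y_1}\beta_{y_j}dF_0}{M\int\beta_{y_1}dF_0\int\beta_{y_j}dF_0}\ge cN^{1/2-Cc_1^2}.$$
The inequality follows from Stirling's formula on $|\theta-y_1/N|\le N^{-1/2}$. For small $c_1$ the odds tend to infinity.

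If the pair is tied, the mean of $\theta_1$ is $(y_1+y_j)/(2N)+O(N^{-1/2})$, by (C2). If it is not tied, the mean is $y_1/N+O(N^{-1/2})$. With (4), this gives $\hat\theta_1^D-t_0(y_1)\ge c_1w/3$ on $\mathcal E_j$. By exchangeability, $r(\hat\theta^D)\ge c(n-1)w^3$.

(b) Put $F=\bar F_{-n}$, so that $r(\hat\theta^D)=EP_0d_F^2$ by (2). Let $b=N^{-1/3}$. Take an interval $I\subset[1/3,2/3]$ of length $b$, and let $I^+$ be the concentric interval of length $2b$. Here we identify a count $y$ with $y/N$.

A suitable difference of two tent functions gives a function $\psi$ supported in $I$, with Lipschitz constant $C/b$, such that
$$|\psi|\le1,\qquad P_0\psi=0,\qquad P_0\psi^2\ge cb.$$
Up to $O(1/n)$ in total variation, a draw from $P_F$ is obtained as follows: choose $j<n$ uniformly, draw $\theta_j$ from its posterior given the first $n-1$ counts, and generate a new count. By localization and Hoeffding's inequality, the new count is within $CNw$ of $y_j$ except with probability $O(N^{-10})$. Thus
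$$|P_F\psi-P_{n-1}\psi|\le C(w/b)P_{n-1}(I^+)+C/n,\qquad P_F(I)\le P_{n-1}(I^+)+C/n.$$
In the stated range $nb\to\infty$ and $w^2=o(b/n)$. Hence $E(P_F\psi)^2\ge cb/n$ and $E\{P_F(I)^4\}\le Cb^4$.

Let $\Omega$ be the oscillation of $\log(P_F/P_0)$ on $I$. Subtracting $\{\min_I(P_F/P_0)\}P_0\psi=0$ from $P_F\psi$ gives $|P_F\psi|\le P_F(I)\min(1,\Omega)$. So $(P_F\psi)^2\le P_F(I)^2\Omega$, and the Cauchy–Schwarz inequality yields $E\Omega^2\ge c(nb)^{-2}$.

By (6), $t_F$ and $t_0$ take values in $[1/4,3/4]$ on $I$. Then (7) gives $\Omega\le C\sum_I|d_F|$, so $\Omega^2\le CNb\sum_Id_F^2$. Summing over $c/b$ disjoint intervals,
$$r(\hat\theta^D)\ge\frac{c}{N^2n^2b^4}\ge cN^{-28/15}.$$

(c) Part (a) gives $r(\hat\theta^D)\ge cw^2$, and localization gives $r(\hat\theta^D)\le Cw^2$. Finally, $R(t_0)\le R(\hat\theta^0)\asymp1/N$. ■

### Proof of Theorem 3

The next lemma is a binomial counterpart of the regret–Hellinger inequalities of Jiang & Zhang (2009) and Chen & Wu (2026). The latter paper also works with polynomial approximation.

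**Lemma 4.** *Fix $B>0$. For large $N$ and every distribution $F$ with $\min_y\rho_F(y)\ge N^{-B}$,*
$$P_0d_F^2\le Cw^2h^2(F)+N^{-B}.$$

*Proof.* Partition $[0,1]$ into intervals $I_j$ with endpoints $\sin^2\{\pi j/(2\lceil\sqrt N\rceil)\}$. For $\theta\in I_j$,
$$|I_j|\asymp\ell(\theta):=\sqrt{\theta(1-\theta)/N}+1/N.$$
Call $I_j$ heavy if $F(I_j)>C_0|I_j|$. Let $F''$ be the restriction of $F$ to the heavy intervals, let $\pi''$ be its mass, and put $F'=F-F''$.

Let $S$ consist of those $y$ for which $y/N$ is within $C|I_j|$ of some heavy $I_j$. Chebyshev's inequality gives $P_F(S)\ge\pi''/2$. On the other hand, $P_0(S)\le C\pi''/C_0\le\pi''/8$ for large $C_0$. Hence $h^2(F)\ge\{\sqrt{P_F(S)}-\sqrt{P_0(S)}\}^2\ge\pi''/8$.

Direct calculation gives $\int\theta(1-\theta)\beta_y'^2/\beta_y=N$ and $\int|\beta_y'|\le2(N+1)$. Therefore
$$\rho_{F'}(y)\le C_0\sum_j|I_j|\sup_{I_j}\beta_y\le C\Big(1+\int\ell|\beta_y'|\Big)\le C.$$
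Since $\|\sqrt{\rho_F}-\sqrt{\rho_{F'}}\|^2\le\pi''$, we conclude that
$$\pi''\le8h^2(F),\qquad\|\rho_{F'}-\rho_0\|\le Ch(F). \tag{24}$$

The set where $\rho_{F'}<\rho_0/2$ has $P_0$-probability at most $Ch^2(F)$, and on it $|d_F|\le Cw$ by (6). On its complement, apply (10) and (11) to $F'$, with $L$ a large multiple of $\sqrt{N\log N}$. The contribution of $d_{F'}^2$ is at most $Cw^2h^2(F)+o(N^{-B})$.

On the same complement, $t_F-t_{F'}=\int(\theta-t_{F'})\beta_y\,dF''/\rho_F$. By (6), its square is at most
$$Cw^2(\rho_{F''}/\rho_F)^2+o(N^{-B})\le Cw^2\rho_{F''}+o(N^{-B}).$$
The uniform average of $\rho_{F''}$ is $\pi''$, so (24) completes the proof. ■

We now prove the theorem, taking $B=A+2$.

(a) Apply Lemma 4 to $\bar F_{-n}\ge cF_0/n$. Then use convexity of $h^2$, and (15) with $n-1$ observations and $\gamma/2$ in place of $\gamma$.

(b) We use the chain rule argument of Yang & Barron (1999). Squared Hellinger distance is at most Kullback–Leibler divergence. With $n^*=\lfloor N^A\rfloor$, the sum $\sum_{n\le n^*}Eh^2(\bar F_{-n})$ is therefore at most $-E\log\int\Lambda\,d\Pi$, computed for $n^*$ observations. By (16) and Jensen's inequality, this is at most $C\sqrt N(\log N)^{3/2}$. Lemma 4 gives the result.

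(c) Put $F=\hat F$ and $\xi=P_n/P_0-1$. Since $nP_0(y)\ge cN^\gamma$, Bernstein's inequality gives $\|\xi\|_\infty\le N^{-\gamma/4}$ outside an event of negligible probability. We work outside that event.

For $v=\rho_F/\rho_0-1$ we have $P_n\log(1+v)\ge0$ and $\log(1+v)\le v-(\sqrt{1+v}-1)^2$. Hence
$$h^2(F)/2\le P_nv=\langle\xi,\rho_F-\rho_0\rangle.$$
Let $\xi_L$ be the projection of $\xi$ on $H_0,\dots,H_L$, with $L$ as in Lemma 4. Splitting $F=F'+F''$ and using (8) and (24),
$$\langle\xi,\rho_F-\rho_0\rangle\le C\|\xi_L\|h(F)+8\|\xi\|_\infty h^2(F)+N^{-B}.$$
Thus $h^2(F)\le C\|\xi_L\|^2+CN^{-B}$. Each coefficient $\langle\xi,H_l\rangle=(P_n-P_0)(H_l/\rho_0)$ has variance at most $C/n$, so $E\|\xi_L\|^2\le CL/n$.

Finally, $P_n\le2P_0$, and every value of $y$ is observed, so $\rho_F\ge c/n$ by (14). Lemma 4 now bounds $EP_nd_F^2$ by $Cw^2L/n$. ■

### Proof of Theorem 4

Put
$$\nu=\frac1{\varsigma+2},\qquad\epsilon=n^{-\nu}\log n,\qquad\epsilon_1=n^{-\nu}(\log n)^3,\qquad K=n^\nu(\log n)^3,\qquad L_0=\sqrt K\log n.$$
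All bounds below are uniform in $N$.

*Posterior concentration.* The Bernstein density of order $k$ whose weights are the cell probabilities of $p_0$ is uniformly within $C/k$ of $p_0$ (Ghosal, 2001). Each of its beta components is at most $k$. Taking $k=\lceil n^\nu\rceil$ and using (12), the prior probability of $\|\rho_F-\rho_0\|_\infty\le\epsilon$ is at least $\eta(k)e^{-Ck\log k}\ge e^{-n\epsilon^2}$.

By Lemma 2(a), the expected posterior probability of $k>K$ is at most
$$e^{-n\epsilon^2}+e^{C_1n\epsilon^2}\sum_{k>K}\eta(k)\le2e^{-n\epsilon^2}.$$
The densities of order at most $K$ are covered by $e^{CK\log n}\le e^{n\epsilon_1^2}$ sup-norm balls of radius $1/n$. By Lemma 2 again, the complement of
$$\mathcal G=\{k\le K,\ h(F)\le C_2\epsilon_1\}$$
has expected posterior probability at most $5e^{-n\epsilon^2}$.

The order $k=1$ shows that $\int\Lambda\,d\Pi\ge\eta(1)C^{-n}$ for all data. So the expected posterior probability of any order $k$ is at most $C^n\eta(k)/\eta(1)$. Using this bound for $k>n^2$, we get
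$$E(k^21_{\mathcal G^c})=O(n^{-B})\qquad\text{for every }B, \tag{25}$$
where the expectation is over the data and the posterior.

*Bounds on $\mathcal G$.* Apply (8) with $k-1$ in place of $N$. For $F$ of order $k$ it gives
$$|c_l(F)|\le\sqrt k\,e^{-l^2/(2k)}1\{l<k\}. \tag{26}$$
The Legendre differential equation gives $\sum_ll^4c_l(p_0)^2\le\int[\{\theta(1-\theta)p_0'\}']^2<\infty$. Let $L=\min(L_0,N/2)$. On $\mathcal G$,
$$\sum_{l>L}l^4\lambda_{l-1}^2c_l(F-p_0)^2\le C. \tag{27}$$
This follows from (26) and the bound for $p_0$ if $L=L_0$, and from (8) if $L=N/2$.

Put $v=\rho_F-\rho_0$. Apply (9) to the degrees up to $L$, and apply (9) and (27) to each dyadic block above $L$. This gives
$$\|v\|_\infty\le CL\|v\|+C/L.$$
We also have $\|v\|^2\le Ch^2(F)(1+\|v\|_\infty)$ and $Lh(F)\le CL_0\epsilon_1\to0$. For large $n$ and $N$, it follows that $\rho_0/2\le\rho_F\le3\rho_0/2$ and $\|v\|\le C\epsilon_1$. By (10), (11) and (27),
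$$\sup_{\mathcal G}N^2P_0d_F^2\le C(L^2\epsilon_1^2+L^{-2})\le C\{n^{-\nu}(\log n)^{11}+N^{-2}\}. \tag{28}$$

*The regret.* By (2) and Jensen's inequality, $r(\hat\theta^B)\le Ed_F(y_n)^2$, with $F$ drawn from the posterior.

On $\mathcal G$, the bounds on $\rho_F(y_n)$ show that the posterior is at most three times the posterior given $y_1,\dots,y_{n-1}$, conditioned on $\mathcal G$. The latter is independent of $y_n$. Hence $\mathcal G$ contributes at most $3\sup_{\mathcal G}P_0d_F^2$.

For any $F$ of order $k$, $t_F(y)$ is an average of the numbers $(j+y)/(k+1+N)$, $1\le j\le k$. Thus $N|t_F(y)-y/N|\le k$, and $N|d_F|\le k+C$ by (4). By (25), $\mathcal G^c$ contributes $O(N^{-2}n^{-1})$. The theorem follows from (28). ■

### Proof of Theorem 5

Here $\nu=1/(\varsigma+2)<u/(1+u)<1/9$, so $L_0=o(\sqrt N)$. Use the preceding proof with $n-1$ observations, and put $F=\bar F_{-n}$ and $l=\lceil L_0\rceil$.

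By (25) and (26), $E|c_l(F)|=O(n^{-B})$ for every $B$. A Bernstein density of order $k$ is at most $k$, so (25) and the bounds on $\mathcal G$ also give $E\|\rho_F\|^2\le C$. By Rodrigues' formula,
$$|c_l(p_0)|=\frac79\sqrt{2l+1}\,\frac{\prod_{j=0}^{l-1}|5/2-j|}{\prod_{j=1}^{l+1}(5/2+j)}\asymp l^{-13/2}.$$

Apply Lemma 1 to $\psi=H_l-P_0H_l$. Since $l\le\sqrt N$, we have $\lambda_l\ge c$ and $\|a\|_\infty\le CN\sqrt l$. Moreover $P_F\psi=\lambda_lc_l(F-p_0)$. Therefore
$$cl^{-13/2}\le E|P_F(ad_F)|\le CN\sqrt l\,E(\|\rho_F\|\,\|d_F\|)\le CN\sqrt{l\,r(\hat\theta^B)}.$$
Hence
$$N^2r(\hat\theta^B)\ge cl^{-14}\ge cn^{-7\nu}(\log n)^{-35}\ge n^{-7/9}$$
for large $n$. Finally, Theorem 3(a) with $A>1/u$ gives $N^2r(\hat\theta^D)\le Cn^{3u/2-1}(\log n)^{5/2}\le n^{-13/16}$ for large $n$. ■
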